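# A Short Stability and Delay Analysis of Two-User Slotted ALOHA over Memoryless Two-State Channels, and the Effect of Channel Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanous and Ephremides gave the stability region of two-user slotted ALOHA when each user knows whether its channel is good or bad, with and without multipacket reception (MPR). They also gave the minimum delay of the symmetric system without MPR. For channel states that are independent from slot to slot, we derive all these results from the drift of one quadratic function and the convexity of one interval. The proof needs no dominant systems or generating functions, and it decides stability at boundary points as well. The original results are stated for Markov channels, and an example shows that they are false in that generality. A separate argument shows that the region itself remains correct, up to its boundary, when both channels have nonnegative correlation in time.

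## I. Introduction

Buffered random access is hard to analyze because the service rate of each queue depends on whether the other is empty. The two-user stability conditions go back to Tsybakov and Mikhailov [2], and Rao and Ephremides [3] derived them from dominant systems, in which empty users send dummy packets. Sidi and Segall [4] computed the symmetric delay with generating functions. Naware, Mergen and Tong [5] extended both analyses to MPR. Fanous and Ephremides [1] treated two-state channels with transmission control, and Jeon and Ephremides [6] added channel estimation errors. The proofs in [1] and [6] first analyze two dominant systems and then solve a constrained optimization problem by cases.

Our starting point is that, whenever a queue is nonempty, a certain weighted sum of the two service rates does not depend on the other queue. This gives a quadratic function whose drift is linear in the queue lengths, up to a bounded term. The one drift formula yields sufficiency, the difficult half of necessity, and the delay. The optimization becomes the question of whether two intervals meet, and MPR only changes the constants.

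Several ingredients are known. Quadratic Lyapunov functions were used by Fayolle [7] to classify random walks in the quarter plane, and by Kumar and Meyn [8] for queueing networks. Setting a quadratic drift to zero in steady state is the method of [9], [10]. Kompalli and Mazumdar [11] obtained linear sufficient conditions for ALOHA from a multidimensional drift criterion applied to a dominant system. Our interval is closely related to the root test of Xie, Walsh and Weber [12]. We use none of their theorems. The contribution here is the short derivation, in particular the positive identity (7), which replaces the usual instability argument.

One point of scope matters. The model of [1] has Markov channels, but its equation (2) treats the current channel states as independent of the queue lengths. This is justified for memoryless channels, and in that setting we prove Lemmas 1–3 of [1] in full, under the same numbers. Lemma 4 shows that negative correlation can enlarge the region, and that positive correlation can destroy the optimality of always transmitting in the good state. It also recovers the region, up to its boundary, for all nonnegative correlations. Only Lemma 4 uses dominant systems.

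Section II sets out the model. Sections III and IV give the stability region without and with MPR, Section V treats delay, and Section VI treats channel memory. Section VII concludes.

## II. System Model

Two users with infinite buffers send to one receiver. Throughout, $\{i,j\}=\{1,2\}$. In each slot the queue lengths change by

$$Q_i'=Q_i-D_i+A_i, \tag{1}$$

where $D_i\in\{0,1\}$ indicates a departure and the arrivals $A_i$ are Bernoulli($\lambda_i$), independent over users and slots.

The channels are independent stationary Markov chains on {good, bad} with positive transition probabilities. Channel $i$ is good with probability $\pi_i\in(0,1)$, and its correlation is

$$\rho_i=\Pr[\text{good}\to\text{good}]-\Pr[\text{bad}\to\text{good}].$$

**Sections III–V assume memoryless channels, $\rho_1=\rho_2=0$.**

A nonempty user transmits with a probability that depends on its own channel state, equal to $q_i$ in the good state. A transmission in the bad state always fails. In the good state it succeeds with probability $f_i>0$ if the other user is silent, and with probability $\tilde f_i\le f_i$ otherwise. Without MPR, $\tilde f_i=0$. We put $p_i=\pi_iq_i$. Our $\pi_i,q_i,f_i$ are written $\pi_1^{(i)},q_{1i},f_{1i}$ in [1].

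The system is *stable* if the queues, started empty, are bounded in probability. The *stability region* is the set of $(\lambda_1,\lambda_2)$ that are stable for some choice of transmission probabilities.

We use the standard monotonicity property.

**(M)** *Deleting packets, removing interference, or turning decoding failures into successes cannot lengthen either queue.*

To see this, couple the two systems so that a packet decodable under interference is also decodable alone, and induct on time. A strict inequality between corresponding queues cannot be reversed in one slot. If they are equal, a departure in the worse system forces one in the better system.

By (M), users may be taken to be silent in the bad state. If $\lambda_j=0$, there is a single queue, which can be stabilized exactly when $\lambda_i<\pi_if_i$. This agrees with all the regions below. We therefore assume $0<\lambda_i<1$ and $q_i>0$, the remaining cases being plainly unstable. The chain of queue lengths (together with the channel states, if there is memory) is then irreducible and aperiodic, so stability is equivalent to positive recurrence.

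## III. Stability Region without MPR

Put

$$w_i=1/f_i,\qquad a_i=p_i,\qquad P_i=\pi_i,$$

so that the control $a_i$ ranges over $(0,P_i]$. Let $x_i=w_i\lambda_i$, $X_i=w_iQ_i$ and $B_i=\mathbf 1\{Q_i>0\}$. The scaled service rates are

$$s_i:=w_i\,\mathbf E[D_i\mid Q]=a_iB_i(1-a_jB_j). \tag{2}$$

This is the only property of the receiver used in this section. It implies $a_i\le w_i$.

With $c_i=(1-a_i)/a_i>0$, equation (2) gives

$$c_is_i+s_j=\begin{cases}1-a_i,&Q_i>0,\\ a_jB_j,&Q_i=0.\end{cases} \tag{3}$$

Accordingly, define the slacks

$$\delta_i=1-a_i-c_ix_i-x_j \tag{4}$$

and the function

$$V(X)=\tfrac12c_1X_1^2+X_1X_2+\tfrac12c_2X_2^2 .$$

Write $\xi_i=w_i(A_i-D_i)$. The increment of $V$ in one slot is $\Delta=\sum_iX_i(c_i\xi_i+\xi_j)+V(\xi)$. The factor $X_i$ vanishes in the second case of (3), so in every state

$$\mathbf E[\Delta\mid Q]=-\delta_1X_1-\delta_2X_2+\mathbf E[V(\xi)\mid Q]. \tag{5}$$

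The last term is bounded. We draw three conclusions.

**(A) If both slacks are positive, the system is stable.**

By (5), the drift is at most $-1$ outside a finite set. Foster's criterion [13] says that an irreducible chain is positive recurrent if some nonnegative function has this property and has finite drift everywhere.

**(B) If the system is stable and $a_1+a_2\le1$, both slacks are positive.**

In steady state $\mathbf ED_i=\lambda_i$, as one sees by letting $N\to\infty$ in $\mathbf E[\min(Q_i',N)-\min(Q_i,N)]=0$. So the left side of (3) has mean $c_ix_i+x_j$. The right side never exceeds $1-a_i$, and it vanishes in the empty state, which has positive probability.

**(C) If the system is stable, at least one slack is positive.**

Work in steady state, and suppose that the slacks are both $\le0$ or both $\ge0$. We first show that (5) has mean zero, without assuming any moments. Write $V=V(X)$ and $V'=V+\Delta$. Since $c_1,c_2>0$ and the jumps are bounded, $\Delta^2\le K(1+V)$ for a constant $K$. For $0<\varepsilon\le1$,

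$$\frac{V'}{1+\varepsilon V'}-\frac{V}{1+\varepsilon V}
=\frac{\Delta}{(1+\varepsilon V)^2}-\frac{\varepsilon\Delta^2}{(1+\varepsilon V)^2(1+\varepsilon V')}. \tag{6}$$

The left side is a difference of bounded variables with the same law, so it has mean zero. The last fraction is at most $K$ and tends to zero as $\varepsilon\downarrow0$. Hence $\mathbf E[\Delta/(1+\varepsilon V)^2]\to0$. Insert (5), and apply bounded convergence to its last term and monotone convergence to $\delta_1X_1+\delta_2X_2$, which has constant sign. This gives $\mathbf E[\delta_1X_1+\delta_2X_2]=\mathbf EV(\xi)$.

The arrivals in a slot are independent of each other and of that slot's departures, and $\mathbf ED_i=\lambda_i$. Therefore

$$\mathbf E\xi_i^2=2x_i(w_i-x_i),\qquad \mathbf E[\xi_1\xi_2]=w_1w_2\mathbf E[D_1D_2]-x_1x_2 .$$

Subtracting $\sum_i\delta_ix_i=\sum_ic_ix_i(a_i-x_i)-2x_1x_2$ from both sides, we obtain

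$$\mathbf E\sum_i\delta_i(X_i-x_i)=\sum_ic_ix_i(w_i-a_i)+x_1x_2+w_1w_2\mathbf E[D_1D_2]>0. \tag{7}$$

But $Q_i\ge D_i$ gives $\mathbf EX_i\ge x_i$. If both slacks were $\le0$, the left side of (7) would be $\le0$. This proves (C).

These three facts determine the region.

***Lemma 1:*** *Suppose the channels are memoryless and there is no MPR, so that $x_i=\lambda_i/f_i$ and $P_i=\pi_i$.*

*If $P_1+P_2>1$, the stability region consists of the nonnegative rates with $x_1<P_1$ and*

$$x_2<\begin{cases}
P_2\left(1-\dfrac{x_1}{1-P_2}\right),&0\le x_1<(1-P_2)^2,\\[2mm]
(1-\sqrt{x_1})^2,&(1-P_2)^2\le x_1<P_1^2,\\[1mm]
(1-P_1)\left(1-\dfrac{x_1}{P_1}\right),&P_1^2\le x_1<P_1.
\end{cases} \tag{8}$$

*If $P_1+P_2\le1$, it is the convex polygon of nonnegative rates with*

$$\frac{x_1}{1-P_2}+\frac{x_2}{P_2}<1,\qquad \frac{x_1}{P_1}+\frac{x_2}{1-P_1}<1, \tag{9}$$

*and $(q_1,q_2)=(1,1)$ stabilizes every point of it.*

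*Proof:* Given in Appendix A.

The two lines in (9) meet at $x_1=P_1(1-P_2)$, the breakpoint given in [1]. The comparison with the TDMA triangle $x_1/P_1+x_2/P_2<1$ is immediate. The polygon strictly contains the triangle if $P_1+P_2<1$, and equals it if $P_1+P_2=1$. The boundary in (8) is convex, is not straight, and has the same endpoints as the TDMA line, so that region is strictly smaller. Uncontrolled ALOHA is one of the admissible policies, so its region is always contained in that of Lemma 1.

## IV. Effect of MPR Capability

Let $\theta_i=1-\tilde f_i/f_i\in[0,1]$. The service rates are now

$$\mathbf E[D_i\mid Q]=f_ip_iB_i(1-\theta_ip_jB_j). \tag{10}$$

When $\theta_1\theta_2>0$, this is exactly (2) with the constants

$$w_i=\theta_j/f_i,\qquad a_i=\theta_jp_i,\qquad P_i=\theta_j\pi_i. \tag{11}$$

***Lemma 2:*** *Suppose the channels are memoryless.*

*If $\theta_2\pi_1+\theta_1\pi_2>1$, the stability region is given by (8) with $x_i=\theta_j\lambda_i/f_i$ and $P_i=\theta_j\pi_i$.*

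*If $\theta_2\pi_1+\theta_1\pi_2\le1$, it is the convex polygon of nonnegative rates with*

$$\frac{\lambda_i}{\pi_if_i}+\frac{\theta_i\lambda_j}{f_j(1-\theta_j\pi_i)}<1,\qquad i=1,2, \tag{12}$$

*and $(q_1,q_2)=(1,1)$ stabilizes every point of it.*

*Proof:* If $\theta_1\theta_2>0$, Section III and Appendix A apply unchanged with the constants (11).

Suppose $\theta_1\theta_2=0$. By (10), the conditional mean of $D_i/(f_ip_i)+\theta_iD_j/f_j$ is $1$ if $Q_i>0$, and $\theta_ip_jB_j$ otherwise. Averaging as in (B) and using $p_i\le\pi_i$ shows that (12) is necessary. Conversely, replace each vanishing $\theta_i$ by a small positive number. This preserves (12) and $\theta_2\pi_1+\theta_1\pi_2<1$. So $(1,1)$ is stable for this worse receiver, and by (M) for the actual one. ∎

## V. Delay Analysis

Consider symmetric users without MPR, and drop the user index. The two slacks are both equal to $\delta=1-a-\lambda/(fa)$, where $a=\pi q$. By (A) and (C), the system is stable exactly when $\lambda<fa(1-a)$. Identity (7) then gives the mean queue length directly.

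***Lemma 3:*** *For the symmetric system with memoryless channels, no MPR and $0<\lambda<fa(1-a)$, the average delay is*

$$D_{\rm avg}=\frac{1-\lambda-(1-\lambda/2)a}{fa(1-a)-\lambda}. \tag{13}$$

*If $\pi\le1/2$, the delay is minimized by $q=1$ for all $0<\lambda<f\pi(1-\pi)$.*

*If $\pi>1/2$, it is minimized by $q=1$ for $0<\lambda<\tilde\lambda$, and by $q=a^*/\pi$ for $\tilde\lambda\le\lambda<f/4$, where*

$$a^*=r-\sqrt{\lambda/f-r(1-r)},\qquad r=\frac{1-\lambda}{1-\lambda/2},$$

$$\tilde\lambda=k-\sqrt{k^2-2f(1-\pi)^2},\qquad k=1+f\left(1-2\pi+\pi^2/2\right).$$

*Proof:* Given in Appendix B.

Expanding $\tilde\lambda$ and $a^*/\pi$ gives formulas (29) and (30) of [1].

## VI. Effect of Channel Memory

With memory, a backlog carries information about the current channel states, and (10) can fail. The delay formula cannot survive, because packets wait out the bad periods and these can be arbitrarily long at fixed $\pi$. For stability we have the following.

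***Lemma 4:*** *Let $\mathcal R$ be the region of Lemma 2 (or Lemma 1, without MPR), computed from the stationary probabilities $\pi_i$.*

*(a) For any $\rho_1,\rho_2$, the stability region contains $\mathcal R$.*

*(b) If $\rho_1,\rho_2\ge0$, the stability region is contained in the closure of $\mathcal R$.*

*(c) Let $\pi_i=1/2$, $f_i=1$, $\tilde f_i=0$ and $\rho_2=0$, so that $\mathcal R=\{\lambda_1+\lambda_2<1/2\}$. If $\rho_1>0$, the policy $(q_1,q_2)=(1,1)$ is unstable at some points of $\mathcal R$. If $\rho_1<0$, it is stable at some points outside the closure of $\mathcal R$.*

*Proof:* Given in Appendix C.

We do not decide stability on the boundary of $\mathcal R$ for channels with memory.

## VII. Conclusion

For memoryless channels, relation (3) and the drift formula (5) give the exact stability region with and without MPR, the optimality of always transmitting in the good state when the region is a polygon, and the symmetric delay without MPR. For nonnegatively correlated Markov channels the region is the same up to its boundary, but the transmission probabilities may have to be tuned to the arrival rates even in the polygonal case.

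## Appendix A: Proof of Lemma 1

By convexity, the set

$$I=\left\{t\in(0,1):\ \frac{x_1}{t}+\frac{x_2}{1-t}<1\right\}$$

is an interval, possibly empty. Dividing (4) by $1-a_i$ shows that

$$\delta_1>0\iff a_1\in I,\qquad \delta_2>0\iff 1-a_2\in I.$$

*Case $P_1+P_2\le1$.* Every policy satisfies

$$a_1\le P_1\le 1-P_2\le 1-a_2.$$

If the policy is stable, the two outer points lie in $I$ by (B). Hence so do the two inner points, which is (9). Conversely, (9) and (A) show that $(a_1,a_2)=(P_1,P_2)$ is stable.

*Case $P_1+P_2>1$.* Let $J=[1-P_2,P_1]$. We claim that a stable policy exists exactly when $I$ meets $J$.

If $t\in I\cap J$, the policy $(t,1-t)$ is admissible, and it is stable by (A). Conversely, let $(a_1,a_2)$ be stable. If $a_1+a_2>1$, both $a_1$ and $1-a_2$ lie in $J$, and one of them lies in $I$ by (C). If $a_1+a_2\le1$, then by (B) $I$ contains $[a_1,1-a_2]$, which contains the point $\max(a_1,1-P_2)$ of $J$.

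Finally, $t\in I$ means

$$x_2<(1-t)(1-x_1/t)=1+x_1-(t+x_1/t).$$

The right side increases up to $t=\sqrt{x_1}$ and decreases afterwards. Its maximum over $J$ is therefore at the point of $J$ nearest to $\sqrt{x_1}$, namely $1-P_2$, $\sqrt{x_1}$ or $P_1$. These give the three lines of (8). ∎

## Appendix B: Proof of Lemma 3

By Little's law, $D_{\rm avg}=\mathbf EQ_i/\lambda=\mathbf EX_i/x$. Since $D_1D_2=0$, identity (7) reads

$$2\delta x\,(D_{\rm avg}-1)=2cx(1/f-a)+x^2,$$

which rearranges to (13).

Now let $\lambda$ be stabilizable, so that $\lambda<f/4$ and $r>1/2$. Put $\kappa=\lambda/f-r(1-r)$. Then $\kappa>0$, because $1-r=\lambda/(2-\lambda)<\lambda$, and $\kappa<(r-1/2)^2$, because $\lambda/f<1/4$. Hence $1/2<a^*<r$.

Every stable $a$ satisfies $a<r$, since the delay is positive. For $u=r-a>0$, define

$$G(a)=\frac{a(1-a)-\lambda/f}{r-a}=2r-1-\left(u+\frac\kappa u\right).$$

An admissible $a<r$ is stable exactly when $G(a)>0$, and then $D_{\rm avg}=(1-\lambda/2)/(fG(a))$. The function $G$ increases up to $a=r-\sqrt\kappa=a^*$ and decreases afterwards. So the best choice is $a=\min(\pi,a^*)$. This settles the case $\pi\le1/2$.

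Let $\pi>1/2$. As $\lambda$ goes from $0$ to $f/4$, $r$ decreases and $\kappa=\lambda\,[1/f-2(1-\lambda)/(2-\lambda)^2]$ increases. Thus $a^*$ decreases from $1$ to $1/2$ and crosses $\pi$ once. At the crossing $(r-\pi)^2=\kappa$, that is,

$$\lambda^2-2k\lambda+2f(1-\pi)^2=0.$$

Since $k\ge1/2>\lambda$, the crossing is at the smaller root, $\tilde\lambda$. ∎

## Appendix C: Proof of Lemma 4

Following [3], call a user *saturated* if it sends dummy packets when empty, and count these among its successes. By (M), saturation cannot shorten the queues. We use two facts.

The first is Loynes' theorem [14]: a queue with jointly stationary and ergodic arrivals and service opportunities is bounded in probability if its arrival rate is below its service rate.

The second is the indistinguishability argument of [3].

**(E)** *Saturate one or both users. If each saturated user almost surely has a long-run success rate below its arrival rate, then the original system is unstable.*

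Indeed, for each saturated user, cumulative arrivals minus successes tend to infinity and so have a finite infimum. From a large enough initial backlog, with positive probability the saturated queues never empty and tend to infinity. On this event no dummy packet is sent, so the original chain is transient.

When both users are saturated, their success rates are

$$\nu_i(p_1,p_2)=f_ip_i(1-\theta_ip_j),$$

whatever the correlations. So the system is stable if $\lambda_i<\nu_i$ for both $i$. Applying this to memoryless channels shows that every rate pair bounded coordinatewise by some $\nu(p_1,p_2)$, with $0<p_i\le\pi_i$, lies in the closure of $\mathcal R$.

*(a)* Given $\lambda\in\mathcal R$, we find a policy with $\lambda_i<\nu_i$ for both $i$. If, say, $\theta_2=0$, then by (12) we can take $p_1=\pi_1$ and $p_2$ slightly above $\lambda_2/f_2$.

If $\theta_1\theta_2>0$, use the constants (11). By Appendix A, $I=(t_-,t_+)$ is nonempty, with $t_-<P_1$ and $1-t_+<P_2$. Its endpoints are the roots of $t^2-(1+x_1-x_2)t+x_1$, so $x_1=t_-t_+$ and $x_2=(1-t_-)(1-t_+)$. For small $\varepsilon>0$, the policy $a_1=t_-+\varepsilon$, $a_2=1-t_++\varepsilon$ is admissible, and

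$$w_i\nu_i=a_i(1-a_j)=x_i+\varepsilon(t_+-t_--\varepsilon)>x_i.$$

*(b)* Let $\lambda$ be stable under $(p_1,p_2)$. By (M) we may lower the rates by an arbitrarily small amount, so assume $\lambda_i\ne\nu_i$. By (E), they cannot both exceed $\nu_i$. Say $\lambda_2<\nu_2$, and saturate user 1 only. Then $Q_2$ and the two channel states form a positive recurrent chain.

Let $T$ and $S$ indicate transmissions by users 1 and 2, and let $v=\mathbf ES\in(0,p_2]$ in steady state. We claim that

$$\mathbf E[TS]\ge p_1v. \tag{14}$$

Start $Q_2$ empty and fix all randomness other than channel 1. By (M), the value of $S$ in slot $n$ is a nondecreasing function of the earlier states of channel 1, with good above bad. A stationary two-state chain is reversible, and for $\rho_1\ge0$ two copies started in the good and bad states can be coupled to stay ordered. Running them backwards from slot $n$ shows that $S$ has at least as large a mean when channel 1 is good in slot $n$ as when it is bad. Letting $n\to\infty$ gives (14).

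Rate balance for user 2, and the ergodic theorem with (E) for user 1, now give

$$\lambda_2=f_2\big(v-\theta_2\mathbf E[TS]\big)\le\nu_2(p_1,v),\qquad
\lambda_1\le f_1\big(p_1-\theta_1\mathbf E[TS]\big)\le\nu_1(p_1,v).$$

Hence $\lambda$ lies in the closure of $\mathcal R$.

*(c)* Take $q_1=q_2=1$ and $0<\lambda_2<1/4=\nu_2$, and saturate user 1. Let $\sigma=1$ if channel 1 is good and $\sigma=-1$ otherwise. In steady state, put

$$e=\mathbf E[\sigma\mathbf 1\{Q_2=0\}],\qquad d=\Pr[Q_2=1,\ D_2=1]>0.$$

The next value of $\sigma$ has conditional mean $\rho_1\sigma$, and a departure from queue 2 requires $\sigma=-1$. Stationarity therefore gives

$$e=\rho_1(1-\lambda_2)(e-d),$$

so $e$ has the sign opposite to that of $\rho_1$.

Channel 2 is memoryless, so $\lambda_2=\frac12\Pr[\sigma=-1,\ Q_2>0]$. Also $\mathbf E[\sigma\mathbf 1\{Q_2>0\}]=-e$. The success rate of user 1 is thus

$$\tfrac12-\tfrac12\Pr[\sigma=1,\ Q_2>0]=\tfrac12-\lambda_2+\tfrac e2 .$$

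Choose $\lambda_1$ strictly between this rate and $\frac12-\lambda_2$. If $\rho_1>0$, the rate pair lies in $\mathcal R$ and is unstable by (E). If $\rho_1<0$, it lies outside the closure of $\mathcal R$ and is stable by Loynes' theorem and (M). ∎
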